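# Block-scaled Gradient Quantization: Provably Optimal Variance via Unequal Buckets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-parallel SGD often transmits gradients in a fixed-width format, with a few bits per coordinate and scale factors shared within buckets. NUQSGD (Ramezani-Kebrya et al., 2021) reduces the variance of such a format by spacing its levels exponentially. We determine how far the variance can be reduced when the levels, buckets, scales and encoder may all be redesigned. Suppose that, apart from a global scale, each of $d$ coordinates is decoded as a product of $k$ stored numbers, at a total cost of $b\ge2$ bits per coordinate. For every fixed $k$, we find the optimal worst-case second moment of unbiased quantization up to a factor $1+o(1)$, uniformly in $b$. For $k\ge2$ and any constant $b$, the optimal relative variance is asymptotic to $\log^* d/(2k-2)$. Vanishing variance requires $(1-o(1))\log^{(2k)}d$ bits per coordinate, and this is sufficient. The lower bound allows arbitrary overlapping buckets. The matching scheme uses exponential levels and buckets of very different sizes.

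## 1 Introduction

When a model is trained on many processors, exchanging gradients can take longer than computing them. Unbiased quantization shortens the messages at the price of extra variance, and hence extra iterations. The design problem is to minimize this variance for a given number of bits.

QSGD (Alistarh et al., 2017) divides a gradient by its norm and rounds each coordinate at random to a uniform grid. NUQSGD (Ramezani-Kebrya et al., 2021) uses the levels $0,2^{-s},\dots,1/2,1$ instead, which gives relative variance of order $2^{-s}\sqrt d$ in high dimension. Its authors also prove that every fixed sequence of levels has variance $\Omega(\sqrt d)$, and they optimize the spacing numerically.

That lower bound concerns a single normalization and levels that do not depend on $d$. Implementations, including that of NUQSGD, cut the gradient into *buckets* and send a scale for each. Later formats add scales for the scales. These formats have a fixed width, and any coordinate can be decoded from a few stored numbers. If these properties are given up, QSGD with a variable-length code achieves constant variance with a constant number of bits per coordinate. Can some choice of levels and buckets do the same?

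We show that no choice can, as long as each coordinate uses a boundedly many scales, and we identify the best variance that is possible. Write $L_m=\log^{(2m)}d$ for the logarithm iterated $2m$ times. With $k$ stored factors and $b$ bits per coordinate, the optimal relative variance $\epsilon^*$ satisfies

$$
1+\epsilon^*=(1+o(1))\,\Gamma,\qquad 
\Gamma\triangleq\max\Big\{1,\ \max_{m\ge1:\,L_m\ge1}\ \frac{m}{k-1+b/L_m}\Big\}. \tag{1}
$$

NUQSGD has $k=1$, and its bucketed implementation has $k=2$.

To see where (1) comes from, normalize the gradient to have root mean square one. A scale shared by $B$ coordinates can follow individual large entries only if they are rarer than one per bucket, which is guaranteed above magnitude $\sqrt B$. It can afford about $bB$ bits, so it can span about $2^{bB}$ octaves. One bucket size therefore serves magnitudes from roughly $\sqrt B$ to $2^{2^{bB}}$. About $\frac12\log^*d$ such bands are needed to reach $\sqrt d$, and a coordinate can be attached to the scales of only $k-1$ of them. If the energy is spread evenly over the bands, most of it is missing from any one message. An unbiased quantizer must amplify the remainder.

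### 1.1 Summary of Contributions

- We prove a variance lower bound for all block-scaled formats. Buckets may overlap, tables may differ between coordinates, and the encoder may choose among $2^{\sqrt d}$ layouts after seeing the gradient.
- We construct a quantizer that matches the bound, including its leading constant. Buckets of a single size provably cannot do so.
- We extend the result to decoders that also use sums, quotients and comparisons. At constant $b$, these only change the optimum to $(1+o(1))\log^*d/(2k)$.
- We show that $\Gamma$ is the actual slowdown of data-parallel SGD on a quadratic objective.

### 1.2 Related Work

The closest results are the lower bound of Ramezani-Kebrya et al. (2021) described above and the natural dithering of Horváth et al. (2022). The latter authors also use exponential levels, and they give a rule for composing a quantizer with random sparsification. With $O(\log d)$ levels, that rule yields variance $O(\log\log d)$ at a constant number of bits per coordinate. We show that this order is optimal for $k=1$. Faghri et al. (2020) adapt the levels during training, which our model allows.

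Safaryan et al. (2022) and Albasyoni et al. (2020) prove lower bounds for unrestricted compressors. At constant $b$ these bounds cannot grow with $d$, because unrestricted compressors achieve constant variance. Mayekar and Tyagi (2020) rotate the gradient and select a range for each block from a sequence that grows by tetration. Tower-spaced ranges are thus not new, although a dense rotation lies outside our model.

Dai et al. (2021), Rouhani et al. (2023) and Dettmers et al. (2023) propose formats with several layers of scales. Orr et al. (2025) observe that block scaling acts like a variable-length code. Our theorems measure the worst-case gap between the two.

Our proofs borrow several ideas. Separating memory cells by how many outputs read them is a technique from data-structure lower bounds (Viola, 2012), and adding costs over widely separated scales appears in Dolev et al. (1983). We count sign patterns following Warren (1968) and Goldberg and Jerrum (1995). Grouping entries by magnitude and isolating large ones by hashing are standard in streaming algorithms (Charikar et al., 2002; Indyk and Woodruff, 2005).

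## 2 Preliminaries: Data-parallel SGD and Block-scaled Formats

Logarithms are to base two, $L_0=d$, and $\log^*d$ is the least $j$ with $\log^{(j)}d\le1$. We write $\|\cdot\|$ for the Euclidean norm.

A randomized map $Q:\mathbb R^d\to\mathbb R^d$ is **unbiased** if $\mathbb E[Q(\mathbf v)]=\mathbf v$ for all $\mathbf v$. Its **variance** $\epsilon_Q$ is the least constant such that $\mathbb E\|Q(\mathbf v)\|^2\le(1+\epsilon_Q)\|\mathbf v\|^2$ for all $\mathbf v$. Data-parallel SGD on $K$ processors performs the update

$$
\mathbf w_{t+1}=\mathbf w_t-\frac{\alpha_t}{K}\sum_{l=1}^K Q\big(g_l(\mathbf w_t)\big), \tag{2}
$$

where the stochastic gradients $g_l$ and the calls to $Q$ use independent randomness.

**Definition 1.** A **$(k,b)$-layout** has finitely many *fields*. Field $a$ has an integer *width* $b_a\ge0$ and a *table* of at most $2^{b_a}$ real numbers, where $\sum_a b_a\le bd$. Coordinate $i$ has a constant $c_i\in\mathbb R$ and *reads* a set $A_i$ of at most $k$ fields. The **codewords** of the layout are the vectors $\mathbf y$ with

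$$
y_i=\nu\,c_i\prod_{a\in A_i}x_a, \tag{3}
$$

where $\nu\in\mathbb R$ is arbitrary and each $x_a$ belongs to the table of field $a$. The **degree** of a field is the number of coordinates that read it.

**Definition 2.** A **$(k,b)$-quantizer** is a randomized map whose every output is a codeword of some layout in a fixed list of at most $2^{\sqrt d}$ $(k,b)$-layouts. We let $\epsilon^*(d,k,b)$ be the infimum of $\epsilon_Q$ over unbiased $(k,b)$-quantizers.

The global scale $\nu$ and the header naming the layout are not charged. The header may describe adaptive levels, a bucket size or a random seed. The encoder is otherwise unrestricted.

The fixed-width forms of QSGD and NUQSGD have $k=1$, with one field per coordinate. Adding a finite-precision scale per bucket gives $k=2$. Adding sub-bucket scales, or using both row and column scales, gives $k=3$.

## 3 Quantization with Unequal Buckets

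Our scheme assigns a bucket size to each band of magnitudes. A large entry is stored in the scale of its bucket, and the other coordinates of that bucket are set to zero. Large entries are rare, so few coordinates are lost in this way.

Fix $k\ge1$ and an accuracy $\eta\in(0,1/4)$. Let $b\ge2$ and let $d$ be large.

**Levels.** Whenever $L_{j-1}\ge16$, define

$$
\mathcal T_j=\{0,1\}\cup\{\pm\eta(1+\eta)^h:\ h=0,\dots,H_j\},
$$

where $H_j$ is the least integer with $\eta(1+\eta)^{H_j}\ge2L_{j-1}^2$. This table has $O_\eta(\log L_{j-1})$ entries, so it fits in $L_j+C_\eta$ bits for a constant $C_\eta$.

**Bands.** Let $\Lambda=\max\{C_\eta,16/\eta\}$, and let $n_*$ be the largest index with $L_{n_*}\ge\Lambda$. Set

$$
p=\frac{1-\eta}{\Gamma},\qquad n=\min\Big\{n_*,\Big\lfloor\frac{k-1}{p}\Big\rfloor+1\Big\}.
$$

For $\mathbf v\ne0$, put $\mathbf z=\sqrt d\,\mathbf v/\|\mathbf v\|$. Coordinate $i$ belongs to band $j\le n$ if $L_j^2<|z_i|\le L_{j-1}^2$, and to band $n+1$ if $|z_i|\le L_n^2$.

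**Fields.** Let $D$ be the least prime with $D\ge d$, and let $P=\lfloor pD\rfloor$. The residues modulo $D$ are called *positions*. Band $j\le n+1$ has $P$ *slots*, the integers $\sigma\in((j-1)P,jP]$. Slot $\sigma$ lies at position $\sigma\bmod D$. It is *shared* if $j\le n$ and $\sigma\le(k-1)D$, and *private* otherwise.

We cut the shared slots of band $j$ into buckets of size $\lfloor L_j^2\rfloor$, the last of which may be smaller. Each bucket has a *scale field* with table $\mathcal T_j$. Each position has an *element field*. Its table contains $0$, contains $1$ if the position has a shared slot, and includes $\mathcal T_j$ if the position has a private slot of band $j$.

**Algorithm 1: Quantization with unequal buckets.** On input $\mathbf v=0$, output $0$. Otherwise:

1. Draw a uniformly random affine bijection $\pi$ modulo $D$, which determines the layout. Coordinate $i$ has $c_i=1$. It reads the element field at $\pi(i)$ and the scale of every bucket with a slot at $\pi(i)$.
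2. Call $i$ *selected* if its own band has a slot at $\pi(i)$. Call $i$ *blocked* if, for some $j$, it reads a band-$j$ scale that another coordinate belonging to band $j$ also reads. Call $i$ *served* if it is selected and not blocked.
3. Let $\rho_i=\Pr(i\text{ is served}\mid i\text{ is selected})$, which can be computed by enumerating the bijections. For each served $i$ in band $j$, round $z_i/\rho_i$ without bias to an adjacent entry $\hat z_i$ of $\mathcal T_j$.
4. If the slot of a served $i$ is private, write $\hat z_i$ in its element field. If the slot is shared, write $\hat z_i$ in the scale of that slot's bucket and $1$ in the element field.
5. Set all remaining element fields to $0$ and all remaining scales to $1$. Set $\nu=D\|\mathbf v\|/(P\sqrt d)$.

## 4 Theoretical Guarantees

We first state the two halves of (1). Their proofs are in Appendices A and B.

**Theorem 3 (Variance bound).** *Fix $k\ge1$ and $\eta\in(0,1/4)$. For all $d\ge d_0(k,\eta)$ and all $b\ge2$, Algorithm 1 is an unbiased $(k,b)$-quantizer with $1+\epsilon_Q\le(1+O(\eta))\Gamma$.*

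**Theorem 4 (Lower bound).** *There is an absolute constant $C$ with the following property. Let $k,m\ge1$ be integers, let $b\ge1$, and suppose $L_m\ge\max\{C,k,m\}$. For every list of at most $2^{\sqrt d}$ $(k,b)$-layouts, there is a unit vector $\mathbf v$ such that every codeword $\mathbf y$ satisfies*

$$
\langle\mathbf v,\mathbf y\rangle^2\le\Big(1+\frac{C\log L_m}{L_m}\Big)\frac{k-1+b/L_m}{m}\,\|\mathbf y\|^2 .
$$

Theorem 4 concerns the set of representable vectors, so no rounding rule or search for good scales can avoid it.

**Theorem 5 (Optimal variance).** *Fix $k\ge1$. As $d\to\infty$, we have $1+\epsilon^*(d,k,b)=(1+o(1))\Gamma$, uniformly over $b\ge2$.*

*Proof.* The upper bound follows from Theorem 3, since $\eta$ is arbitrary.

For the lower bound, let $M=\log^*d$ and let $m_1$ be the largest index with $L_{m_1}\ge M$. Since $L_{m_1+1}<M$, we have $M\le2m_1+2+\log^*M$, so $m_1=(1/2-o(1))M$. Every $m$ in (1) is at most $M/2$, and $b/L_m$ increases with $m$. Hence the terms with $m>m_1$ exceed the term $m_1$ by at most a factor $1+o(1)$.

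For $m\le m_1$, Theorem 4 applies with relative error $O(\log M/M)$. The case $\Gamma=1$ is covered by Cauchy–Schwarz. Thus every list has a unit vector $\mathbf v$ with

$$
\|\mathbf y\|^2\ge\Gamma'\langle\mathbf v,\mathbf y\rangle^2\ \text{ for all codewords }\mathbf y,\qquad\Gamma'=(1-o(1))\Gamma. \tag{4}
$$

If $Q$ is unbiased, Jensen's inequality gives $\mathbb E\|Q(\mathbf v)\|^2\ge\Gamma'\,\mathbb E\langle\mathbf v,Q(\mathbf v)\rangle^2\ge\Gamma'$. ∎

The same result settles the biased case. By (4), every codeword has squared distance at least $1-1/\Gamma'$ from $\mathbf v$. Conversely, for unbiased $Q$, the map $Q/(1+\epsilon_Q)$ has relative mean squared error at most $1-1/(1+\epsilon_Q)$.

### 4.1 Worst-case Variance in Each Regime

Evaluating (1) for fixed $k$ and $m$ gives the following.

| Factors | Bits per coordinate | Optimal variance $\epsilon^*$ |
|---|---|---|
| $k=1$ | constant $b\ge2$ | $(1+o(1))\,(\log\log d)/b$ |
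| $k\ge2$ | constant $b\ge2$ | $(1+o(1))\,\log^*d/(2k-2)$ |
| $k\ge2$ | $L_{m+1}\ll b\ll L_m$ | $\max\{0,\frac{m}{k-1}-1\}+o(1)$ |
| any $k$ | any $b\ge2$ | $o(1)$ if and only if $b\ge(1-o(1))L_k$ |

In the second row, the leading term does not depend on $b$. The third row describes a staircase. For $k=2$, budgets of $\log^{(3)}d$, $\log^{(5)}d$ and $\log^{(7)}d$ bits give limiting variances $0$, $1$ and $2$. The last row says that each additional factor applies two more logarithms to the width needed for vanishing variance.

### 4.2 Unequal vs Equal Buckets

Bucketed NUQSGD uses a single bucket size. The next theorem, proved in Appendix C, shows that such a format cannot reach the optimum for $k=2$, whatever its levels.

**Theorem 6 (Equal buckets).** *Fix $b\ge1$ and let $B=B(d)$ be arbitrary. Let $Q$ be an unbiased $(2,b)$-quantizer such that, in every layout, each coordinate reads one field of degree $1$ and one of degree $B$. Then $1+\epsilon_Q\ge(1-o(1))(\log^{(4)}d)/b$.*

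### 4.3 More General Decoders

Some formats use offsets, residual terms or indices of nonzero entries. To include them, we replace (3) by

$$
y_i=\nu\,\psi_i\big((x_a)_{a\in A_i}\big).
$$

We say that $\psi_i$ has **complexity $q$** if there are $q$ test polynomials of degree at most $q$ with the following property. On each set where their signs are constant, $\psi_i$ is a ratio of polynomials of degree at most $q$ with nonvanishing denominator.

**Theorem 7 (General decoders).** *Fix $k\ge1$, $b\ge1$ and $q\ge\max\{k,2\}$. If decoders of complexity $q$ are allowed, the optimal variance of an unbiased $(k,b)$-quantizer is $(1+o(1))\log^*d/(2k)$.*

At constant $b$, the extra arithmetic is therefore worth one more factor. The proof is in Appendix D.

### 4.4 Convergence of Data-parallel SGD

We finally show that the loss in variance is also a loss in iterations. Let $f(\mathbf w)=\|\mathbf w\|^2/2$, with stochastic gradient $g(\mathbf w)=\mathbf w+\xi\mathbf v$, where $\xi$ is a uniform sign and $\mathbf v$ is a unit vector. Without quantization, $\alpha_t=1/(t+1)$ gives $\mathbb E\|\mathbf w_T\|^2=1/(KT)$.

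**Theorem 8 (Slowdown of SGD).** *Fix $k$, let $b\ge2$, and let $Q$ be an unbiased $(k,b)$-quantizer with finite variance. Take $\mathbf v$ and $\Gamma'$ from (4). For every $\mathbf w_0\ne0$ and every deterministic sequence of learning rates, the iterates (2) satisfy*

$$
\liminf_{T\to\infty}KT\,\mathbb E\|\mathbf w_T\|^2\ge\Gamma'.
$$

*For $\alpha_t=1/(t+1)$ and any unit $\mathbf v$, the corresponding upper limit is at most $1+\epsilon_Q$.*

*Proof.* Let $e_t=\mathbb E\|\mathbf w_t\|^2$ and $S_t=\mathbb E\|Q(g(\mathbf w_t))\|^2$. By independence,

$$
e_{t+1}=(1-\alpha_t)^2e_t+\alpha_t^2(S_t-e_t)/K.
$$

Jensen's inequality gives $S_t\ge e_t+1$. Together with (4), it also gives $S_t\ge\Gamma'\,\mathbb E\langle\mathbf v,g(\mathbf w_t)\rangle^2\ge\Gamma'$, whence $e_{t+1}\ge(1-2\alpha_t)e_t+\alpha_t^2\Gamma'/K$. Minimizing over $\alpha_t$ in each case yields

$$
e_{t+1}\ge\frac{e_t}{1+Ke_t}\qquad\text{and}\qquad e_{t+1}\ge e_t-\frac{Ke_t^2}{\Gamma'}.
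$$

Put $u_t=\Gamma'/(Ke_t)$. Then $u_{t+1}\le u_t+\Gamma'$ always, and $u_{t+1}\le u_t+u_t/(u_t-1)$ if $u_t>1$. For any $u>1$, induction gives $u_T\le\max\{u_0,u+\Gamma'\}+Tu/(u-1)$. Hence $\limsup u_T/T\le1$, which is the first claim.

For the second, $S_t\le(1+\epsilon_Q)(e_t+1)$ gives

$$
(t+1)^2e_{t+1}\le t^2e_t+(1+\epsilon_Q+\epsilon_Qe_t)/K.
$$

Since $\prod_{t\ge1}(1+\epsilon_Q/t^2)$ converges, $t^2e_t=O(t)$. Thus $e_t\to0$, and summing the inequality proves the claim. ∎

## 5 Conclusions

We have determined the asymptotically optimal variance of block-scaled gradient quantization. The exponential levels of NUQSGD, with a finer ratio, suffice to attain it. The remaining gain comes from subsampling and from mixing bucket sizes. At a constant number of bits per coordinate, no bounded number of scales matches the constant variance of variable-length coding.

Our results are asymptotic, and we claim no practical speedup. A 32-bit bucket norm has enough range for any dimension met in practice. The lower bound also depends on each coordinate being decoded from a few real numbers, so it does not cover dense rotations or large vector codebooks. The leading constant for $b\to0$ remains open.

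## References

A. Albasyoni, M. Safaryan, L. Condat, and P. Richtárik. Optimal gradient compression for distributed and federated learning. arXiv:2010.03246, 2020.

D. Alistarh, D. Grubic, J. Li, R. Tomioka, and M. Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. *NeurIPS*, 2017.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.

S. Dai et al. VS-Quant: Per-vector scaled quantization for accurate low-precision neural network inference. *MLSys*, 2021.

T. Dettmers, A. Pagnoni, A. Holtzman, and L. Zettlemoyer. QLoRA: Efficient finetuning of quantized LLMs. *NeurIPS*, 2023.

D. Dolev, C. Dwork, N. Pippenger, and A. Wigderson. Superconcentrators, generalizers and generalized connectors with limited depth. *STOC*, 1983.

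F. Faghri, I. Tabrizian, I. Markov, D. Alistarh, D. M. Roy, and A. Ramezani-Kebrya. Adaptive gradient quantization for data-parallel SGD. *NeurIPS*, 2020.

P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

S. Horváth, C.-Y. Ho, Ľ. Horváth, A. N. Sahu, M. Canini, and P. Richtárik. Natural compression for distributed deep learning. *MSML*, 2022.

P. Indyk and D. Woodruff. Optimal approximations of the frequency moments of data streams. *STOC*, 2005.

P. Mayekar and H. Tyagi. RATQ: A universal fixed-length quantizer for stochastic optimization. *AISTATS*, 2020.

D. Orr, L. Ribar, and C. Luschi. Optimal formats for weight quantisation. arXiv:2505.12988, 2025.

A. Ramezani-Kebrya, F. Faghri, I. Markov, V. Aksenov, D. Alistarh, and D. M. Roy. NUQSGD: Provably communication-efficient data-parallel SGD via nonuniform quantization. *JMLR*, 22, 2021.

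B. Rouhani et al. With shared microexponents, a little shifting goes a long way. *ISCA*, 2023.

M. Safaryan, E. Shulgin, and P. Richtárik. Uncertainty principle for communication compression in distributed and federated learning and the search for an optimal compressor. *Information and Inference*, 11, 2022.

E. Viola. Bit-probe lower bounds for succinct data structures. *SIAM Journal on Computing*, 41, 2012.

H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*, 133, 1968.

## Appendix A. Proof of Theorem 3 (Variance Bound)

By the prime number theorem, $D/d\to1$. Since $\Gamma\le L_1\log^*d$, we also have $P/(pD)\to1$, uniformly in $b$. Since $L_{j-1}\ge2L_j$, we have $\sum_{j\le n}1/L_j\le2/\Lambda$.

**Validity.** There are $D(D-1)\le2^{\sqrt d}$ layouts. A position has at most $k-1$ shared slots, so a coordinate reads at most $k$ fields.

A served coordinate never reads a scale written by another coordinate, since it would then be blocked. The writes are therefore consistent. The output has $y_i=\nu\hat z_i$ for served $i$, and $y_i=0$ otherwise.

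**Mean and variance.** The $P\le D$ slots of a band lie at distinct positions, so each coordinate is selected with probability $P/D$. Band $j\le n$ contains at most $d/L_j^4$ coordinates. Given $\pi(i)$, the position of any other coordinate is uniform on the remaining $D-1$ positions. Hence

$$
\Pr\big(i\text{ is blocked}\mid\pi(i)\big)\le\sum_{j\le n}\frac d{L_j^4}\cdot\frac{L_j^2}{D-1}\le\eta .
$$

Thus $\rho_i\in[1-\eta,1]$, and $z_i/\rho_i$ lies within the range of its table. It follows that $\mathbb E[y_i]=\nu(P/D)z_i=v_i$.

The table entries adjacent to a number $x$ are at most $\eta\max\{1,|x|\}$ apart. Its unbiased rounding therefore has second moment at most $(1+\eta)x^2+\eta$. Summing over coordinates,

$$
\mathbb E\|\mathbf y\|^2\le\nu^2\frac PD\sum_i\Big(\frac{(1+\eta)z_i^2}{\rho_i}+\eta\Big)\le\frac DP\Big(\frac{1+\eta}{1-\eta}+\eta\Big)\|\mathbf v\|^2\le(1+O(\eta))\Gamma\|\mathbf v\|^2 .
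$$

**Number of bits.** Band $j\le n$ has at most $3D/L_j^2$ buckets, each of width at most $2L_j$. All scales together use at most $12D/\Lambda\le\eta D$ bits.

Since $(n-1)p\le k-1$, all slots of bands $j<n$ are shared. Band $n$ has at most $\theta D$ private slots, where $\theta=\max\{0,np-(k-1)\}\le p$. The total width divided by $D$ is therefore at most

$$
\mathbb 1\{k\ge2\}+\eta+\theta(L_n+C_\eta)+p(L_{n+1}+C_\eta). \tag{5}
$$

It suffices to bound (5) by $(1-\eta/4)b$. The definition of $\Gamma$ gives

$$
mp\le(1-\eta)(k-1+b/L_m)\qquad\text{for }1\le m\le n_*, \tag{6}
$$

and in particular $\theta L_n\le(1-\eta)b$.

If $k=1$, then $n=1$ and $\theta=p$. So (5) is at most $\eta+(1-\eta)(1+o(1))b$, which is enough because $b\ge2$.

Now let $k\ge2$. If $\theta>0$, then (6) implies $L_n\le b/\eta$. If $\theta=0$, then $n=n_*$ and $L_{n+1}<\Lambda$. In either case, $L_{n+1}\le\Lambda+\log\log(b/\eta)$. Hence (5) is at most $(1-\eta)b+O_\eta(1)+\log\log(b/\eta)$. This is enough once $b$ exceeds a constant $b_0(\eta)$.

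Finally, let $2\le b\le b_0$. Taking $m=n_*$ in (6) gives $\theta\le p\le(k+b_0)/n_*\to0$. By the bounds just proved, each of the last two terms of (5) is at most a constant times $p$. So (5) is at most $1+\eta+o(1)\le(1-\eta/4)b$. ∎

## Appendix B. Proof of Theorem 4 (Lower Bound)

We use two known results. The first follows by rescaling Theorem 6.10 of Boucheron et al. (2013), on convex Lipschitz functions, and applying Jensen's inequality.

**Lemma 9.** *Let $\mathbf Z$ have independent coordinates in $[-R,R]$, and let $\Pi$ be an orthogonal projection. For $x>0$,*

$$
\Pr\Big(\|\Pi\mathbf Z\|>\big(\mathbb E\|\Pi\mathbf Z\|^2\big)^{1/2}+x\Big)\le e^{-x^2/(8R^2)}.
$$

**Lemma 10** (Warren, 1968; Goldberg and Jerrum, 1995). *Any $M\ge r$ real polynomials of degree at most $h\ge1$ in $r$ variables have at most $(8ehM/r)^r$ sign patterns in $\{-,0,+\}^M$.*

Write $L=L_m$ and $\delta=L^{-4}$. We may assume $b\le L^2$, since otherwise the theorem follows from Cauchy–Schwarz. The numerical inequalities below hold once $C$ is large, because $k,m\le L$ and $L_{j-1}=2^{2^{L_j}}\ge2^{2^L}$ for $j\le m$.

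**The hard vector.** For $j=1,\dots,m$, let $\tau_j=\lfloor2^{L_j}/32\rfloor$. In this proof, band $j$ consists of the magnitudes $2^t$ with integer $t\in[\tau_j,2\tau_j)$. The bands are disjoint. Let $\mathbf X$ have independent symmetric coordinates with

$$
\Pr(|X_i|=2^t)=\frac{4^{-t}}{m\tau_j}\qquad\text{for }2^t\text{ in band }j,
$$

and with the remaining probability at zero. Let $\mathbf X^{(j)}$ keep only the entries in band $j$. Then

$$
\mathbf X=\sum_j\mathbf X^{(j)},\qquad\mathbb E\big[(X_i^{(j)})^2\big]=\frac1m,\qquad|X_i^{(j)}|\le L_{j-1}^{1/16}.
$$

By Chebyshev's inequality, with probability at least $1-m^2\delta^{-2}d^{-7/8}>1/2$,

$$
(1-\delta)\frac dm\le\|\mathbf X^{(j)}\|^2\le(1+\delta)\frac dm\qquad\text{for all }j. \tag{7}
$$

We will apply Lemma 9 with $x=\delta\sqrt d$ and $R=L_{j-1}^{1/16}$ to families of at most $N_j\triangleq\exp(dL_{j-1}^{-1/4})$ pairs $(\mathbf Z,\Pi)$. The probability that it fails for some member of such a family is at most

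$$
N_j\exp\big(-\delta^2dL_{j-1}^{-1/8}/8\big)\le\exp(-d^{3/4}). \tag{8}
$$

We use at most $3m+1$ families per layout, each specified independently of the realization of $\mathbf X$. Since $2^{\sqrt d}(3m+1)e^{-d^{3/4}}<1/2$, some realization satisfies (7) and all these bounds for every layout. We show that $\mathbf v=\mathbf X/\|\mathbf X\|$ works for this realization.

Fix a layout. Its codewords are closed under scalar multiplication, so it suffices to bound $\langle\mathbf X,\mathbf y\rangle$ from above when $\|\mathbf y\|=\sqrt d$.

**Fields of high degree.** Call a field **$j$-local** if its degree is at most $L_{j-1}^{1/3}$. The degrees sum to at most $kd$, so at most $kdL_{j-1}^{-1/3}$ fields are not $j$-local. For a given $j$, collect their values and $\nu$ in a vector $\boldsymbol\omega$. After padding, $\boldsymbol\omega\in\mathbb R^r$ with $r=\lceil2kdL_{j-1}^{-1/3}\rceil$.

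By Lemma 10, any family of at most $dL_{j-1}^2$ polynomials in $\boldsymbol\omega$ of degree at most $2L+2$ has at most

$$
L_{j-1}^{3r}\le N_j \tag{9}
$$

sign patterns. This holds however wide these fields are.

**Four classes of coordinates.** Let $n_{ij}$ be the number of $j$-local fields read by $i$, and set $n_{i,m+1}=0$. This number is nonincreasing in $j$. Put $\beta_j=L_j-9\log L\ge L_j/2$.

Let $\mathcal N_j$ be the set of coordinates whose $j$-local fields have total width at most $\beta_j$. Partition the other coordinates into

- $\mathcal E_j$, where $n_{ij}=n_{i,j+1}$;
- $\mathcal B_j$, where $n_{ij}>n_{i,j+1}$ and $n_{ij}=1$;
- $\mathcal G_j$, where $n_{ij}>n_{i,j+1}$ and $n_{ij}\ge2$.

We bound the contribution of each class to $\langle\mathbf X^{(j)},\mathbf y\rangle$.

**The class $\mathcal N_j$ has too few levels.** Given $\boldsymbol\omega$, consider a pair $(i,t)$ with $i\in\mathcal N_j$ and $2^t$ in band $j$. Call it *reachable* if some choice of table entries for the $j$-local fields of $i$ gives

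$$
\delta2^t<|y_i|<2^t/\delta.
$$

There are at most $2^{\beta_j}$ choices. So for each $i$, the number of reachable $t$ is at most $2^{\beta_j}(8\log L+1)\le\delta^2\tau_j$.

The set of reachable pairs is determined by the signs of $y_i^2-\delta^{\pm2}4^t$, taken over all $i$, $t$ and choices of local entries. These are at most $2d\tau_j2^{\beta_j}\le dL_{j-1}^2$ polynomials in $\boldsymbol\omega$, of degree at most $2k+2$. By (9), at most $N_j$ sets of reachable pairs occur.

For each such set, let $\mathbf Z$ keep the nonzero entries $X_i^{(j)}$ for which $(i,\log|X_i^{(j)}|)$ is reachable. Its coordinates are independent, and $\mathbb E\|\mathbf Z\|^2\le\delta^2d$. By (8), $\|\mathbf Z\|\le2\delta\sqrt d$ for all these sets at once.

Now take the set that corresponds to the codeword $\mathbf y$. Every $i\in\mathcal N_j$ not kept by $\mathbf Z$ satisfies $|X_i^{(j)}y_i|\le\delta\big((X_i^{(j)})^2+y_i^2\big)$. Using (7),

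$$
\sum_{i\in\mathcal N_j}X_i^{(j)}y_i\le5\delta d. \tag{10}
$$

**The class $\mathcal E_j$ is small.** The set $\mathcal E_m$ is empty, because a coordinate with no $m$-local field lies in $\mathcal N_m$. For $j<m$, each member of $\mathcal E_j$ reads more than $\beta_j$ bits from fields of degree at most $L_j^{1/3}$. Double counting gives $|\mathcal E_j|\beta_j\le bdL_j^{1/3}$, so $|\mathcal E_j|\le\delta^2d$. Applying Lemma 9 to the restriction of $\mathbf X^{(j)}$ to $\mathcal E_j$ gives

$$
\sum_{i\in\mathcal E_j}X_i^{(j)}y_i\le2\delta d. \tag{11}
$$

**The class $\mathcal B_j$ gains one dimension per field.** Group the coordinates of $\mathcal B_j$ by their unique $j$-local field. That field has width greater than $\beta_j$. Hence there are at most $bd/\beta_j$ groups, each of size at most $L_{j-1}^{1/3}$.

On a group $S$ with field $a$, we have $\mathbf y_S=x_a\mathbf u_S(\boldsymbol\omega)$, where each $u_i$ is a polynomial of degree at most $k$. Let $\Pi_{\boldsymbol\omega}$ project onto the span of the vectors $\mathbf u_S$, extended by zeros. Then

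$$
\sum_{i\in\mathcal B_j}X_i^{(j)}y_i=\langle\Pi_{\boldsymbol\omega}\mathbf X^{(j)},\mathbf y\rangle.
$$

For fixed $\boldsymbol\omega$, we have $\mathbb E\|\Pi_{\boldsymbol\omega}\mathbf X^{(j)}\|^2=\operatorname{rank}(\Pi_{\boldsymbol\omega})/m\le bd/(m\beta_j)$.

To make this uniform in $\boldsymbol\omega$, let $H=\lceil L_{j-1}\rceil$. Consider the polynomials $u_i$ and $Hu_i^2-h\|\mathbf u_S\|^2$, for all groups $S$, all $i\in S$ and $h=0,\dots,H$. By (9), they have at most $N_j$ sign patterns.

Suppose $\boldsymbol\omega$ and $\boldsymbol\omega'$ have the same pattern. Then the same vectors $\mathbf u_S$ vanish. For every other group, the two normalized vectors have the same signs, and their squared entries differ by at most $1/H$. Their distance is thus at most $\sqrt{|S|/H}\le L_{j-1}^{-1/3}$. The groups are disjoint, so the two projections differ by at most $2L_{j-1}^{-1/3}$ in operator norm.

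Applying (8) to one representative of each pattern, and using (7), we obtain

$$
\|\Pi_{\boldsymbol\omega}\mathbf X^{(j)}\|\le\sqrt{\frac{bd}{m\beta_j}}+2\delta\sqrt d\qquad\text{for all }\boldsymbol\omega. \tag{12}
$$

For $j<m$, the right side is at most $3\delta\sqrt d$.

**Each coordinate lies in few classes $\mathcal G_j$.** For a fixed $i$, the indices $j$ with $i\in\mathcal G_j$ give distinct values $n_{ij}\in\{2,\dots,k\}$. So there are at most $k-1$ of them. Define $U_i=\sum_{j:\,i\in\mathcal G_j}X_i^{(j)}$. These coordinates are independent and bounded by $d^{1/16}$, and $\mathbb E[U_i^2]\le(k-1)/m$. By Lemma 9,

$$
\|\mathbf U\|\le\sqrt{\frac{(k-1)d}{m}}+\delta\sqrt d. \tag{13}
$$

**Combining the bounds.** Let $\mathbf V=\Pi_{\boldsymbol\omega}\mathbf X^{(m)}$ be the projection for band $m$ that corresponds to $\mathbf y$. By (10)–(12),

$$
\langle\mathbf X,\mathbf y\rangle\le\langle\mathbf U+\mathbf V,\mathbf y\rangle+10m\delta d .
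$$

The vectors $\mathbf U$ and $\mathbf V$ are nearly orthogonal. If $m=1$, their supports are disjoint. If $m>1$, note that $\mathbf V$ is supported on $\mathcal B_m$, with $|V_i|\le L_{m-1}^{1/6}L_{m-1}^{1/16}\le L_{m-1}$. On $\mathcal B_m$, a nonzero $U_i$ lies in a band $j<m$, so $|U_i|\le2^{-\tau_{m-1}}X_i^2$. Hence

$$
|\langle\mathbf U,\mathbf V\rangle|\le2dL_{m-1}2^{-\tau_{m-1}}\le\delta^2d.
$$

Together with (12) and (13), this gives

$$
\frac{\langle\mathbf X,\mathbf y\rangle}{d}\le\sqrt{\frac{k-1+b/\beta_m}{m}}+O(L^{-3}).
$$

The square root is at least $1/L$, and $1/\beta_m=(1+O(\log L/L))/L$. Squaring and using $\|\mathbf X\|^2\ge(1-\delta)d$ completes the proof. ∎

## Appendix C. Proof of Theorem 6 (Equal Buckets)

Run the argument of Appendix B with $m=2$, and let $\mathbf y$ be a codeword of norm $\sqrt d$.

If $B\le L_1^{1/3}$, every field is $2$-local. Every coordinate then lies in $\mathcal N_1\cup\mathcal E_1$, so (10) and (11) give $\langle\mathbf X^{(1)},\mathbf y\rangle\le7\delta d$.

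If $B>L_1^{1/3}$, each coordinate reads only one $2$-local field. Then $\mathcal G_2$ and $\mathcal E_2$ are empty, so (10) and (12) give $\langle\mathbf X^{(2)},\mathbf y\rangle\le d\sqrt{b/(2\beta_2)}+7\delta d$.

The same case holds for every layout. Normalizing the corresponding $\mathbf X^{(j)}$ and using (7), we obtain a unit vector $\mathbf v$ with $\langle\mathbf v,\mathbf y\rangle^2\le(1+o(1))(b/L_2)\|\mathbf y\|^2$ for all codewords. The claim follows by Jensen's inequality, as in Theorem 5. ∎

## Appendix D. Proof of Theorem 7 (General Decoders)

**Lower bound.** Run the argument of Appendix B with the index $m=m_1$ from the proof of Theorem 5. Then $L\to\infty$ and $m=(1/2-o(1))\log^*d$.

The proof of (11) does not involve the decoder. In the proof of (10), only the polynomials change. For each coordinate and each choice of local entries, we use the $q$ test polynomials. For each of the at most $3^q$ pieces $F/G$ of $\psi_i$ and each $t$, we also use $\nu^2F^2-\delta^{\pm2}4^tG^2$. These determine the reachable pairs. Their number is at most $d\,2^{\beta_j}(q+2\tau_j3^q)\le dL_{j-1}^2$, and their degree is at most $2q+2\le2L+2$. So (10) still holds.

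We treat $\mathcal B_j$ and $\mathcal G_j$ together. A coordinate lies in $\mathcal B_j\cup\mathcal G_j$ for at most $k$ values of $j$. Defining $\mathbf U$ with these unions gives (13) with $k$ in place of $k-1$. Hence $\langle\mathbf X,\mathbf y\rangle/d\le\sqrt{k/m}+O(L^{-3})$, and $1+\epsilon_Q\ge(1-o(1))m/k$.

**Upper bound.** Modify the scheme of Section 3 by taking $n=n_*$ and $p=k/(n+1)$, and by removing the element fields. All slots are now shared. Bands $j\le n$ keep their bucket sizes, and band $n+1$ uses buckets of size one. Since $(n+1)P\le kD$, each position has at most $k$ slots.

Let $W$ exceed twice the magnitude of every table entry. A served coordinate in the $h$-th slot of a bucket, $h\ge1$, writes $hW+\hat z_i$ in that bucket's field. Unused fields hold $0$. A coordinate decodes by summing

$$
(x_a-hW)\,\mathbb 1\{(x_a-hW)^2<W^2/4\}
$$

over the slots at its position, where $a$ is the field of the slot's bucket and $h$ is the slot's rank in it. This decoder has complexity $\max\{k,2\}$. It returns $\hat z_i$ for served coordinates and $0$ for the others. The computation in Appendix A shows that the quantizer is unbiased, with $1+\epsilon_Q\le(1+O(\eta))(n_*+1)/k$.

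A field of band $j\le n$ now has width at most $4L_j$, so these fields use at most $2\eta D$ bits. Band $n+1$ uses at most $p(\Lambda+C_\eta)D=o(D)$ bits. The total is below $d\le bd$ for large $d$. Since $n_*=\frac12\log^*d-O_\eta(1)$ and $\eta$ is arbitrary, the theorem follows. ∎
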